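# The Limits of Decontamination with a Growing Number of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchard and Scott gave a universally consistent estimator of the separation distance from a distribution to the convex hull of finitely many references, and used it to classify consistently under unknown label noise. We determine what remains of these results when the number of sources grows with the sample size, however slowly. The distributions are fixed, procedures may be randomized, and performance is measured by the limit superior of the expected loss.

If at most $m$ references occur in the target, the optimal worst-case excess separation distance is exactly $(1-1/m)^m$. Without such a bound it is $1/e$. For mutually singular classes under recoverable label noise of level at most $\rho$, the optimal worst-case error on an individual class is exactly $\rho$, although the Bayes error is zero. Both results follow from exact characterizations of the achievable guarantees. The lower bounds use uniform distributions on subsets of the unit square, only finitely many of which take part in the contamination.

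## 1 Introduction

In a mutual contamination model, one observes samples from mixtures
$$\tilde P_\ell=\sum_k\pi_{\ell k}P_k$$
in which both the weights and the base distributions are unknown. Blanchard and Scott [1] recover $P_\ell$ by projecting $\tilde P_\ell$ onto the convex hull of the other mixtures in separation distance. Their estimator of this distance is consistent for all distributions. When the $P_k$ are jointly irreducible and $\Pi=(\pi_{\ell k})$ is recoverable, it yields a consistent discrimination rule.

Their proof uses the compactness of the simplex of mixture weights, so the number of sources is fixed. One might expect a sieve argument to remove this restriction, by admitting new sources slowly enough. We show that no rate of growth is slow enough, and we compute the loss exactly.

**Projection.** Let $\kappa^*$ be the largest proportion of the target that a mixture of references can explain. For a continuous nondecreasing $\phi\ge0$, one can always find a mixture whose expected proportion is asymptotically at least $\phi(\kappa^*)$ if and only if
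$$\phi(1)+\int_0^1\frac{\phi(v)}{v^2}\,dv\le1. \tag{1}$$
An $m$-term version of (1) is necessary and sufficient when at most $m$ references occur in the target. This gives the constants $(1-1/m)^m$ and $1/e$.

**Classification.** Suppose the classes are mutually singular and the noise is recoverable. For nondecreasing $\phi \ge 0$, one can guarantee asymptotic expected accuracy $\phi(\inf_\ell\pi_{\ell\ell})$ on every class if and only if the same inequality (1) holds. In particular, a rule that is consistent on all noiseless problems has worst-case error 1 under every positive bound on the noise.

### 1.1 Related work

The two-sample estimator is due to Blanchard, Lee and Scott [2], who also showed that it admits no distribution-free rate. Katz-Samuels, Blanchard and Scott [3] extended [1] to demixing and partial labels. Finite-sample bounds under anchor-type conditions appear in [4, 5] and, for several classes, in de Juan et al. [6]. All of these works have a fixed number of sources. Høgsgaard and Pabbaraju [7] select from a countable collection under a loss that is an expectation, and there the excess loss can be driven to zero. We know of no earlier result that determines the positive limiting loss in the problems studied here.

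Several of our ingredients are borrowed. One-sided inference for semicontinuous functionals goes back to Donoho [8]. Disguising a singular distribution as a uniform one is the idea of Devroye and Györfi [9]. Our lower bound is a diagonal argument in the tradition of Gold [10], organized like the priority arguments of computability theory.

The finite games to which we reduce are also familiar. The constants $(1-1/m)^m$ and $1/e$ occur in prophet inequalities [11], the latter also in robust pricing [12], and a form of (1) occurs in game-theoretic probability [13]. Our contribution is to show that these games give the exact limits of the two statistical problems, for fixed distributions and unlimited data.

### 1.2 Outline

Section 2 fixes the setting. Section 3 treats projection and Section 4 treats label noise. Proofs are in Appendices A and B.

## 2 Setting

The sample space is an uncountable standard Borel space, such as $\mathbb R^d$. All such spaces are isomorphic, so examples may be built on any of them. We write $U(A)$ for the uniform distribution on $A$, $|A|$ for its Lebesgue measure, and $\mathrm{TV}$ for total variation distance.

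Fix any sequence of positive integers $M_n\to\infty$. A problem is an infinite sequence of distributions, called sources, that does not depend on $n$. At stage $n$ we receive independent samples of size $n$ from each source of index at most $M_n$. A procedure is a measurable function of these data and an independent random seed. Our results hold for every choice of $(M_n)$.

Fix increasing finite algebras $\mathcal A_n$, with at most $\sqrt n$ atoms, that together generate the $\sigma$-algebra. Under any distribution, every measurable set is a limit of sets $A_n\in\mathcal A_n$. By Cauchy–Schwarz, the empirical distribution of $n$ draws from $F$ satisfies
$$\mathbb E\max_{A\in\mathcal A_n}|\hat F(A)-F(A)|\le n^{-1/4}. \tag{2}$$

A *profile* is a nondecreasing function $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$. For $m\in\{1,2,\dots,\infty\}$, define
$$K_m(\phi)=\sup\sum_{j=1}^k\frac{\phi(v_j)-\phi(v_{j-1})}{v_j},$$
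where the supremum is over finite $k\le m$ and $0=v_0<v_1<\dots<v_k\le1$. Summation by parts turns the sum into
$$\sum_{j=1}^kp_j\phi(v_j),\qquad p_j=\frac1{v_j}-\frac1{v_{j+1}}\ \ (j<k),\qquad p_k=\frac1{v_k}. \tag{3}$$
Note that $\sum_{j\ge t}p_j=1/v_t$. The sums (3) are lower Riemann sums of the nonincreasing function $u\mapsto\phi(\min(1,1/u))$ on $(0,\infty)$. Hence $K_\infty(\phi)$ equals the left side of (1).

## 3 Projection in Separation Distance

Let $F_0$ be a target and $F_1,F_2,\dots$ references. Let $S_M$ be the simplex of weights on the first $M$ references, and write $F_\mu=\sum_i\mu_iF_i$. Define
$$G(\mu)=\max\{\kappa:\kappa F_\mu\le F_0\},\qquad\kappa^*=\sup_M\sup_{\mu\in S_M}G(\mu).$$
The separation distance of $F_0$ from $F_\mu$ is $1-G(\mu)$, so the excess distance of $\mu$ is $\kappa^*-G(\mu)$. Let $\mathcal B^*$ be the set of maximizers of $G$, and let $d$ be half the $\ell_1$ distance between weight vectors. Reference $i$ is *active* if $G(e_i)>0$.

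### 3.1 A fixed number of references

For a finite nonempty set $T$ of references, let $\kappa_T^*$ and $\mathcal B_T^*$ be the maximum and the set of maximizers of $G$ over weights supported in $T$. We use the following result, whose conditions on the sample space hold in our setting.

**Proposition 1** ([1], Lemma A.1 and Proposition 2). *On the weights supported in $T$, the function $G$ is upper semicontinuous and attains its maximum. There are estimators $\hat\kappa_T$ and $\hat\mu_T$, the latter supported in $T$, such that $\hat\kappa_T\to\kappa_T^*$ and $d(\hat\mu_T,\mathcal B_T^*)\to0$ in probability, for all distributions.*

We clip $\hat\kappa_T$ to $[0,1]$. The proposition does not assert that the excess distance of $\hat\mu_T$ vanishes, and this conclusion cannot be added.

**Proposition 2.** *Suppose there are only $M$ references.*

*(a) For each $\epsilon\in(0,1)$, some estimator satisfies $G(\hat\mu_n)\ge(1-\epsilon)\kappa^*-o_P(1)$ for all distributions.*

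*(b) Let $M=2$ and $v\in(0,1)$. If $d(\hat\mu_n,\mathcal B^*)\to0$ in probability for all distributions, then $\limsup_n\mathbb P(G(\hat\mu_n)=0)=1$ for some triple with $\kappa^*=v$. Consequently, no estimator satisfies $G(\hat\mu_n)\to\kappa^*$ in probability for all triples.*

For fixed $M$, the worst-case excess can thus still be made arbitrarily small. This ceases to be true when $M$ grows.

### 3.2 A growing number of references

**Theorem 1.** *Let $m\in\{1,2,\dots,\infty\}$ and let $\phi$ be a continuous profile. There is an estimator $\hat\mu_n\in S_{M_n}$ satisfying*
$$\liminf_n\mathbb E\,G(\hat\mu_n)\ge\phi(\kappa^*) \tag{4}$$
*on every problem with at most $m$ active references if and only if $K_m(\phi)\le1$.*

*The condition remains necessary if all sources are uniform on Borel subsets of $[0,1]^2$, the references are mutually singular, and only finitely many are active.*

**Corollary 1.** *Over problems with at most $m$ active references,*
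$$\min_{\hat\mu}\ \sup_{F_0,F_1,\dots}\ \limsup_n\ \mathbb E\big[\kappa^*-G(\hat\mu_n)\big]=\Big(1-\frac1m\Big)^m,$$
*read as $1/e$ when $m=\infty$. The largest $c$ for which $\phi(v)=cv$ is achievable is $1/m$. The profile $v^2/2$ is achievable for every $m$.*

Both conclusions of Proposition 1 also fail by an exact amount.

**Proposition 3.** *Let $1\le m<\infty$. Over problems with at most $m$ active references:*

*(a) the optimal worst-case value of $\limsup_n\mathbb E|\hat\kappa_n-\kappa^*|$ is $1/2$;*

*(b) the optimal worst-case value of $\limsup_n\mathbb E\,d(\hat\mu_n,\mathcal B^*)$ is $1-1/m$.*

The next result shows that Theorem 1 is not caused by the sensitivity of the separation distance to small sets. It also shows that the constant $1/e$ persists for a standard family of known references.

**Proposition 4.** *The equivalence between (4) and $K_m(\phi)\le1$, for continuous profiles, also holds in each of the following settings.*

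*(a) $G(\mu)$ is replaced by $1-\mathrm{TV}(F_0,F_\mu)$ throughout, including in the definitions of $\kappa^*$ and of active references.*

*(b) We have $m=\infty$, the references are known and enumerate the uniform distributions on the dyadic subintervals of $(0,1]$, and $F_0$ is uniform on an unknown Borel subset of $(0,1]$.*

### 3.3 An optimal estimator

Suppose $K_m(\phi)\le1$. Rank the references $i\le M_n$ in decreasing order of $\hat\kappa_{\{i\}}/i$, breaking ties by index. For $1\le j\le\min(m,M_n)$, let $T_j$ consist of the first $j$ references in this ranking. Set $\hat v_0=0$ and
$$\hat v_j=\max_{t\le j}\hat\kappa_{T_t},\qquad q_j=\frac{\phi(\hat v_j)-\phi(\hat v_{j-1})}{\hat v_j},$$
with $0/0=0$. Then $\sum_jq_j\le K_m(\phi)\le1$. Output $\hat\mu_{T_j}$ with probability $q_j$, and $e_1$ with the remaining probability.

The ranking eventually puts active references first. The data do not reveal where the active references end, so the estimator randomizes over that choice.

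### 3.4 Ladders

The lower bounds in Theorems 1 and 2 come from one construction. Fix intervals $I_0,\dots,I_k\subseteq[0,1]$ of positive length.

A *ladder* of height $j\in\{0,\dots,k\}$, with positions $\mathbf i=(i_1,\dots,i_j)$ and base $Y$, is a sequence $F_0,F_1,\dots$ of distributions on $[0,1]^2$ such that:

- $0=i_0<i_1<\dots<i_j$, and $F_{i_t}=U(I_t\times Y)$ for $0\le t\le j$;
- every other $F_i$ is uniform on the product of an interval and a set $D_i$;
- $Y$ and the $D_i$ are pairwise disjoint Borel subsets of $[0,1]$ of positive measure.

A procedure outputs an action $\hat a_n$, such as a weight vector or a classifier. On a ladder with positions $\mathbf i$ and base $Y$, action $a$ earns a gain $g_{\mathbf i,Y}(a)\in[0,1]$. We write $\mathbf i|j$ for the first $j$ entries of $\mathbf i$.

**Lemma 1.** *Suppose that $|g_{\mathbf i,Y}-g_{\mathbf i,Y'}|\le\mathrm{TV}(U(Y),U(Y'))$, and that weights $w_0,\dots,w_k\ge0$ satisfy*
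$$\sum_{j=0}^kw_j\,g_{\mathbf i|j,Y}(a)\le1 \tag{5}$$
*for all $\mathbf i$ of length $k$, all $Y$ and all $a$. Suppose that, for each $j$ with $w_j>0$, a procedure has $\liminf_n\mathbb E\,g_{\mathbf i,Y}(\hat a_n)\ge b_j$ on every ladder of height $j$. Then $\sum_jw_jb_j\le1$.*

In the worst case, then, unlimited data help no more than being given $k$ candidate positions and having to guess the height. The reason is that a sample of bounded size cannot distinguish $U(I_t\times Y)$ from $U(I_t\times D)$ when $D$ is a thin, finely spread subset of $Y$. After each stage, the upper rungs can therefore be withdrawn unnoticed and offered again at new positions. The true height is the lowest one to which this process returns infinitely often.

## 4 Classification with Label Noise

Let $P_1,P_2,\dots$ be mutually singular class distributions. They are then jointly irreducible, and some classifier makes no errors. The sources are $\tilde P_\ell=\sum_k\pi_{\ell k}P_k$, where $\Pi$ is a stochastic matrix with rows $\pi_\ell$.

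We call $\Pi$ *recoverable* if
$$\pi_\ell=(1-\kappa_\ell)e_\ell+\sum_{j\ne\ell}\nu_{\ell j}\pi_j \tag{6}$$
for some $\nu_{\ell j}\ge0$, where $\kappa_\ell=\sum_{j\neq\ell}\nu_{\ell j}$ and $\sup_\ell\kappa_\ell<1$. For finitely many classes, this is condition (b) of Lemma 2 in [1], and Theorem 1 of [1] gives a consistent rule.

The *purity* of a problem is $v^*=\inf_\ell\pi_{\ell\ell}$, and its *noise level* is $1-v^*$. The error of a classifier $f$ on class $\ell$ is $R_\ell(f)=P_\ell(f\ne\ell)$. Rules are jointly measurable in the data, the seed and the test point.

### 4.1 The achievable accuracies

**Theorem 2.** *Let $\phi$ be a profile. There is a rule $\hat f_n$ satisfying*
$$\liminf_n\mathbb E\big[1-R_\ell(\hat f_n)\big]\ge\phi(v^*)\quad\text{for every }\ell,$$
*on every problem with mutually singular classes and recoverable noise, if and only if (1) holds.*

*The condition remains necessary if the classes are uniform on disjoint Borel subsets of $[0,1]^2$ and $\Pi$ differs from the identity in finitely many entries. This is so even if the guarantee is required only for classes with $\tilde P_\ell=P_\ell$.*

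Call $\sup_\ell\limsup_n\mathbb E\,R_\ell(\hat f_n)$ the *asymptotic error* of a rule on a problem. The class is fixed before the limit is taken, so a rule is not charged for classes that have only just appeared.

**Corollary 2.** *Consider problems with mutually singular classes and recoverable noise.*

*(a) Over problems with noise level at most $\rho\in[0,1)$, the optimal worst-case asymptotic error is exactly $\rho$.*

*(b) The smallest $r$ for which a single rule always has asymptotic error at most the noise level plus $r$ is $1/e$.*

*(c) If a rule has asymptotic error zero on all noiseless problems, then for every $\rho>0$ its worst-case asymptotic error over problems with noise level at most $\rho$ is 1.*

### 4.2 An optimal discrimination rule

Let $\hat Q_\ell$ be the empirical distribution of the sample from $\tilde P_\ell$, and put $\hat W=\sum_{j\le M_n}2^{-j}\hat Q_j$. Given $c\in(0,1]$ and $\ell\le M_n$, let $\hat A_\ell$ minimize
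$$\hat\Psi_\ell(A)=\frac{\hat W(A)}{\hat Q_\ell(A)}+\big(c-\hat Q_\ell(A)\big)_+$$
over sets $A\in\mathcal A_n$ with $\hat Q_\ell(A)\ge c/2$. Classify $x$ as the least $\ell$ with $x\in\hat A_\ell$, or as 1 if there is none. Minimizing a ratio under a coverage requirement is also the approach taken in [6] to estimating the noise matrix.

The choice $c=1-\rho$ attains Corollary 2(a). A general profile is attained by drawing $c$ at random.

## 5 Discussion

The fixed number of sources in [1] is essential. Once that number grows, the achievable guarantees do not depend on how fast it grows, and the full loss already occurs with finitely many contaminating sources.

Our lower bounds hold along an infinite sequence of stages, which may be sparse. They use densities that obey no common regularity condition, and uniform assumptions on all the sources may restore consistency. We have not determined the optimal excess risk for overlapping classes.

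## References

[1] G. Blanchard and C. Scott. Decontamination of mutually contaminated models. *AISTATS*, PMLR 33:1–9, 2014, with supplement.

[2] G. Blanchard, G. Lee and C. Scott. Semi-supervised novelty detection. *JMLR* 11, 2010.

[3] J. Katz-Samuels, G. Blanchard and C. Scott. Decontamination of mutual contamination models. *JMLR* 20(41), 2019.

[4] C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*, 2015.

[5] H. Ramaswamy, C. Scott and A. Tewari. Mixture proportion estimation via kernel embeddings of distributions. *ICML*, 2016.

[6] X. de Juan, S. Mazuelas, Y. Zhu and C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

[7] M. M. Høgsgaard and C. Pabbaraju. Agnostic language identification and generation. arXiv:2601.23258, 2026.

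[8] D. Donoho. One-sided inference about functionals of a density. *Ann. Statist.* 16, 1988.

[9] L. Devroye and L. Györfi. No empirical probability measure can converge in the total variation sense for all distributions. *Ann. Statist.* 18, 1990.

[10] E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.

[11] T. Hill and R. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. Amer. Math. Soc.* 278, 1983.

[12] D. Bergemann and K. Schlag. Pricing without priors. *J. Eur. Econ. Assoc.* 6, 2008.

[13] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statist. Probab. Lett.* 81, 2011.

[14] C. R. Johnson and R. L. Smith. Path product matrices. *Linear and Multilinear Algebra* 46, 1999.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

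Suppose instead that $\sum_jw_j(b_j-\delta)>1$ for some $\delta>0$. We construct ladders $\mathbf F^1,\mathbf F^2,\dots$ of height $k$, with positions $\mathbf i^n$ and decreasing bases $Y_n$ of measure at least $1/4$. Start with $\mathbf i^1=(1,\dots,k)$ and $Y_1=(1/2,1]$, and put $F_i^1=U([0,1]\times(2^{-i-1},2^{-i}])$ for $i>k$.

Given $\mathbf F^n$, take expectations in (5). This yields $j_n$ with $w_{j_n}>0$ and
$$\mathbb E_{\mathbf F^n}\psi_n<b_{j_n}-\delta, \tag{S.1}$$
where $\psi_n$ is $g_{\mathbf i^n|j_n,Y_n}(\hat a_n)$ averaged over the seed. From now on, $\psi_n$ is a fixed $[0,1]$-valued function of the stage-$n$ data. We obtain $\mathbf F^{n+1}$ in three steps, ensuring that
$$|\mathbb E_{\mathbf F^{n+1}}\psi_s-\mathbb E_{\mathbf F^n}\psi_s|\le2^{-n}\quad\text{for all }s\le n. \tag{S.2}$$
Put $\eta=2^{-n-3}/(nk(k+1))$.

*Step 1: withdraw the rungs above $j_n$.* For a large integer $N$ and each $t$ with $j_n<t\le k$, let
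$$D^t=\{y\in Y_n:\ Ny\bmod1\in[(t-1)\eta,t\eta)\}.$$
Replace the source at position $i_t^n$ by $U(I_t\times D^t)$.

By the Riemann–Lebesgue lemma for periodic functions, $\int_{D^t}h\to\eta\int_{Y_n}h$ for every integrable $h$ as $N\to\infty$. So the new densities are uniformly bounded for large $N$, and they converge to the old ones in the weak-* topology of $L^\infty$.

The joint density of the stage-$s$ data is a finite product of bounded densities in separate variables, so it also converges weak-*. Indeed, convergence is immediate against products of integrable functions, and these span a dense subspace of $L^1$. We can therefore fix $N$ so that each $\mathbb E\psi_s$, $s\le n$, changes by at most $2^{-n-1}$.

*Step 2: restore disjointness.* Set $Y_{n+1}=Y_n\setminus\bigcup_{t>j_n}D^t$, and replace $Y_n$ by $Y_{n+1}$ in the rungs $t=0,\dots,j_n$. The removed measure is at most $k\eta\le2^{-n-4}$, so all bases have measure at least $1/4$.

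At most $k+1$ sources change, each by at most $4k\eta$ in total variation. Thus each $\mathbb E\psi_s$, $s\le n$, changes by at most $4nk(k+1)\eta=2^{-n-1}$.

*Step 3: offer new rungs.* For $t>j_n$, choose new increasing positions that exceed $M_1,\dots,M_n$ and all positions used so far. Put $U(I_t\times Y_{n+1})$ at these positions. The data at stages $s\le n$ are unaffected. The result is a ladder of height $k$ satisfying (S.2).

*The limit.* Let $j=\liminf_nj_n$ and $Y=\bigcap_nY_n$. Eventually $j_n\ge j$, so $\mathbf i^n|j$ is eventually a fixed vector $\mathbf i$. The sources at index 0 and at these positions converge in total variation to $U(I_t\times Y)$, $0\le t\le j$.

Since $j_n=j$ infinitely often, every other rung is eventually withdrawn. A withdrawn source never changes again, so all remaining sources are eventually constant. The limit $\mathbf F$ is therefore a ladder of height $j$ with positions $\mathbf i$ and base $Y$, and $w_j>0$.

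Each $\psi_s$ depends on finitely many observations, so $\mathbb E_{\mathbf F}\psi_s=\lim_n\mathbb E_{\mathbf F^n}\psi_s$. For the infinitely many large $s$ with $j_s=j$, (S.1) and (S.2) give
$$\mathbb E_{\mathbf F}\,g_{\mathbf i,Y}(\hat a_s)\le b_j-\delta+2^{1-s}+\mathrm{TV}(U(Y_s),U(Y)).$$
The last two terms tend to zero, contradicting the hypothesis. ∎

### A.2 Proof of Theorem 1

**Lemma A.1.** *If $\mu$ gives positive weight to an inactive reference, then $G(\mu)=0$. If $T$ is a finite nonempty set of active references, then $G(\hat\mu_T)\to\kappa_T^*$ in probability.*

*Proof.* The inequality $\kappa F_\mu\le F_0$ implies $\kappa\mu_iF_i\le F_0$, which proves the first claim. An active reference has a bounded density $f_i$ with respect to $F_0$. On weights supported in $T$, we thus have $1/G(\mu)=\|\sum_i\mu_if_i\|_{L^\infty(F_0)}\ge1$. So $G$ is uniformly continuous there, and Proposition 1 gives the second claim. ∎

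*Sufficiency.* We analyze the estimator of Section 3.3. There is nothing to prove if $\kappa^*=0$. Otherwise, fix $\epsilon\in(0,\kappa^*)$ and choose $\mu$ with $G(\mu)>\kappa^*-\epsilon$.

The scores $s_i=G(e_i)/i$ are positive on the support of $\mu$. Choose $\tau>0$ smaller than these finitely many scores and different from every $s_i$. Then $T=\{i:s_i>\tau\}$ is a finite set of active references. Its size $h$ is at most $m$, and $\kappa_T^*>\kappa^*-\epsilon$.

For $i\ge1/\tau$, the estimated score $\hat\kappa_{\{i\}}/i$ is at most $\tau$. The finitely many other estimated scores are consistent. Hence $T_h=T$ with probability tending to one. By Lemma A.1 and Proposition 1,
$$\Delta_n:=\max_{\emptyset\ne T'\subseteq T}|G(\hat\mu_{T'})-\hat\kappa_{T'}|\to0\quad\text{in probability}.$$

If $q_j>0$, then $\hat v_j>\hat v_{j-1}$, and so $\hat v_j=\hat\kappa_{T_j}$. On the event $T_h=T$, the expectation of $G(\hat\mu_n)$ given the data is therefore at least
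$$\sum_{j\le h}q_j(\hat v_j-\Delta_n)\ge\phi(\hat v_h)-\Delta_n\ge\phi(\hat\kappa_T)-\Delta_n.$$
Since $\phi$ is continuous, $\liminf_n\mathbb E\,G(\hat\mu_n)\ge\phi(\kappa_T^*)\ge\phi(\kappa^*-\epsilon)$. Now let $\epsilon\to0$.

*Necessity.* Fix a finite $k\le m$ and $0=v_0<v_1<\dots<v_k\le1$. Take $I_0=[0,1]$ and $I_t=(v_{t-1},v_t]$ for $t\ge1$.

In a ladder of height $j$, the references are mutually singular, and the active ones are $i_1,\dots,i_j$. Moreover, $\sum_{t\le j}\nu_tF_{i_t}\le F_0$ holds exactly when $\nu_t\le v_t-v_{t-1}$ for all $t\le j$. Hence $\kappa^*=v_j$, and $G$ depends on $\mathbf i$ but not on $Y$.

Use $G$ as the gain, with $w_0=0$ and $w_j=p_j$ from (3). If $\mu$ is not supported in $\{i_1,\dots,i_k\}$, all gains in (5) vanish. Otherwise, let $t$ be the largest index with $\mu_{i_t}>0$. The gain is zero at heights $j<t$ and at most $v_t$ at heights $j\ge t$. As $\sum_{j\ge t}p_j=1/v_t$, condition (5) holds.

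Lemma 1 with $b_j=\phi(v_j)$ gives $\sum_jp_j\phi(v_j)\le1$. Thus $K_m(\phi)\le1$. ∎

### A.3 Proof of Corollary 1

A worst-case excess of at most $r\in[0,1)$ is equivalent to (4) with $\phi(v)=(v-r)_+$. Let $m$ be finite. In the definition of $K_m$, we may discard the points $v_j\le r$ and repeat the last point until there are $m$ of them. The sum becomes
$$m-\Big(\frac r{v_1}+\frac{v_1}{v_2}+\dots+\frac{v_{m-1}}{v_m}\Big)\le m(1-r^{1/m}),$$
by the inequality of arithmetic and geometric means.

For $r>0$, equality holds at $v_j=r^{1-j/m}$. For $r=0$, it is approached by $v_j=\epsilon^{m-j}$ as $\epsilon\to0$. Thus $K_m(\phi)=m(1-r^{1/m})$ and $K_\infty(\phi)=\log(1/r)$, which proves the first claim.

The case $r=0$ and homogeneity show that the profile $cv$ has $K_m=cm$. Finally, $v^2/2$ satisfies (1) with equality. ∎

### A.4 Proof of Proposition 2

Point (a): Take the estimator $\hat\mu$ of Proposition 1, delete its coordinates below $\epsilon/M$, and renormalize to obtain $\hat\mu'$. Let $\mu^*\in\mathcal B^*$ be closest to $\hat\mu$, and put $\eta=\|\hat\mu-\mu^*\|_\infty=o_P(1)$. When $\eta\le\epsilon/M$, each surviving coordinate satisfies
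$$\mu_i^*\ge(1-M\eta/\epsilon)\hat\mu_i\ge(1-M\eta/\epsilon)(1-\epsilon)\hat\mu_i'.$$
Since $\kappa^*F_{\mu^*}\le F_0$, we get $G(\hat\mu')\ge(1-M\eta/\epsilon)(1-\epsilon)\kappa^*$.

Point (b): Let $F_1=\delta_0$ and $F_2=\sum_{x\ge1}2^{-x}\delta_x$. For $c:\{1,2,\dots\}\to[0,1]$, put
$$F_0^c=v\delta_0+(1-v)\sum_{x\ge1}2^{-x}\big(c(x)\delta_x+(1-c(x))\delta_{-x}\big).$$
Then $\kappa^*=v+(1-v)\inf c$, and the unique maximizer is proportional to $(v,(1-v)\inf c)$.

Start with $c_1\equiv1$ and $n_0=x_0=0$. Given $c_t$ with infimum $1/t$, the hypothesis provides $n_t>n_{t-1}$ such that, under $F_0^{c_t}$, the second coordinate of $\hat\mu_{n_t}$ is positive with probability at least $1-1/t$. Choose $x_t>x_{t-1}$ with $n_t2^{-x_t}\le1/t$. Let $c_{t+1}$ agree with $c_t$ up to $x_t$ and equal $1/(t+1)$ afterwards.

The limit $c$ has infimum zero, so $\kappa^*=v$ and reference 2 is inactive. Also $\mathrm{TV}(F_0^c,F_0^{c_t})\le2^{-x_t}$. Under $F_0^c$, therefore, $G(\hat\mu_{n_t})=0$ with probability at least $1-2/t$.

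For the last claim, upper semicontinuity and compactness show that $G(\hat\mu_n)\to\kappa^*$ implies $d(\hat\mu_n,\mathcal B^*)\to0$. ∎

### A.5 Proof of Proposition 3

In each part, let $r$ be the worst-case value of a given estimator.

Point (a): The constant estimator $1/2$ has $r=1/2$. For the lower bound, clip the estimator to $[0,1]$ and take $k=1$ and $I_0=I_1=[0,1]$. A ladder of height $j\in\{0,1\}$ has $\kappa^*=j$. Lemma 1, with gains $1-|a-j|$ and $w_0=w_1=1$, gives $2(1-r)\le1$.

Point (b): Once $M_n\ge m$, output $\hat\mu_{T_j}$ with $j$ uniform on $\{1,\dots,m\}$. If no reference is active, every weight vector is optimal. Otherwise, the argument of A.2 shows that one of $T_1,\dots,T_m$ is the set of all active references, with probability tending to one. Since $d\le1$, Proposition 1 gives $r\le1-1/m$.

Conversely, use the ladders of A.2 with $k=m$ and $v_j=\epsilon^{m-j}$. At height $j\ge1$, the unique maximizer puts weight at least $1-\epsilon$ on $i_j$. Apply Lemma 1 with gain $\mu_{i_j}$, $w_0=0$ and $w_1=\dots=w_m=1$. It gives $m(1-\epsilon-r)\le1$. Let $\epsilon\to0$. ∎

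### A.6 Proof of Proposition 4

Point (a): The sufficiency proof in A.2 needs two facts:

- when $\kappa^*>0$, it is approached by weights supported on active references;
- $\hat\kappa_T\to\kappa_T^*$ for finite $T$, and $G(\hat\mu_T)\to\kappa_T^*$ when $T$ consists of active references.

Here $G(\mu)$ is the total mass of $F_0\wedge F_\mu$, and inactive references are singular with respect to $F_0$. Deleting them and renormalizing cannot decrease a positive value of $G$. This gives the first fact.

For the second, let $\hat\kappa_T$ and $\hat\mu_T$ be the maximum and a maximizer of
$$\hat G(\mu)=1-\max_{A\in\mathcal A_n}|\hat F_0(A)-\hat F_\mu(A)|$$
over weights supported in $T$. By (2) and the approximation property of $\mathcal A_n$, we have $\hat G(\mu)\to G(\mu)$ in probability for each $\mu$. Both functions are 1-Lipschitz in $\ell_1$, so the convergence is uniform on this simplex.

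For necessity, take $I_0=[0,v_1]$ and $I_t=[0,v_1/v_t]$. The restriction of $F_{i_t}$ to $I_0\times Y$ is $v_tF_0$. At height $j$, therefore, $G(\mu)=\sum_{t\le j}\mu_{i_t}v_t$ and $\kappa^*=v_j$, and exactly $j$ references are active. Since
$$\sum_jp_j\sum_{t\le j}\mu_{i_t}v_t=\sum_t\mu_{i_t}\le1,$$
Lemma 1 applies as in A.2.

Point (b): Sufficiency follows from Theorem 1. Suppose that (4) holds, although $\sum_jp_j(\phi(v_j)-\delta)>1$ for some $v_1<\dots<v_k$ and $\delta>0$.

Let $J_i$ be the $i$th dyadic interval, taken open on the left. Let $z(\mu)$ be the largest right endpoint of an interval with positive weight, and put $g_j(\mu)=z(\mu)\mathbf 1\{z(\mu)\le v_j\}$. Then $\sum_jp_jg_j\le1$.

Fix $\eta\in(0,v_1/2)$ and set $Y_1=(0,1]$. Given $Y_n$, choose $j_n$ such that $\mathbb E\,g_{j_n}(\hat\mu_n)<\phi(v_{j_n})-\delta$ when the target is $U(Y_n)$. To obtain $Y_{n+1}$, delete from $Y_n$ an interval of positive length inside each nonempty $J_i\cap(v_{j_n},1]$, $i\le M_n$. Choose these holes to have total length at most $\eta2^{-n}$.

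Let $Y=\bigcap_nY_n$, $F_0=U(Y)$ and $j=\liminf_nj_n$. Then $|Y|\ge1-\eta$ and $n\,\mathrm{TV}(U(Y_n),F_0)\to0$.

Consider $\mu\in S_{M_n}$. If $z(\mu)>v_{j_n}$, then $F_\mu$ charges a hole, so $G(\mu)=0$. Otherwise, $G(\mu)\le F_0((0,z(\mu)])\le z(\mu)/(1-\eta)$. Thus $G\le g_{j_n}/(1-\eta)$ on $S_{M_n}$, and
$$\liminf_n\mathbb E\,G(\hat\mu_n)\le\frac{\phi(v_j)-\delta}{1-\eta}.$$

Only finitely many holes meet $(0,v_j]$. So $Y\cap(0,v_j]$ is a finite union of intervals, with measure at least $v_j-\eta$. Approximating it from inside by disjoint dyadic intervals gives $\kappa^*\ge v_j-\eta$.

It follows that $(1-\eta)\phi(v_j-\eta)\le\phi(v_j)-\delta$ for some $j\le k$. By continuity, this is false for small $\eta$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2: sufficiency

The first lemma is the path product inequality, which is classical for finite inverse M-matrices [14].

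**Lemma B.1.** *If $\Pi$ is recoverable, then $\pi_{jk}\ge\pi_{j\ell}\pi_{\ell k}/\pi_{\ell\ell}$ for all $j,k,\ell$. The inequality is strict when $j=k\ne\ell$.*

*Proof.* Consider the Markov chain that, in state $i$, stops with probability $1-\kappa_i$ and jumps to $i'$ with probability $\nu_{ii'}$. Since $\sup_i\kappa_i<1$, iterating (6) shows that $\pi_{jk}$ is the probability that the chain started at $j$ stops at $k$.

Let $h$ be the probability that this chain visits $\ell$, counting time zero. By the strong Markov property, $\pi_{j\ell}=h\pi_{\ell\ell}$. Likewise, $\pi_{jk}-h\pi_{\ell k}$ is the probability of stopping at $k$ without visiting $\ell$. This is nonnegative, and it is at least $1-\kappa_k>0$ when $j=k\ne\ell$. ∎

**Lemma B.2.** *If $0<c\le v^*$, the rule of Section 4.2 satisfies $P_\ell(\hat f_n=\ell)\ge c-o_P(1)$ for every $\ell$.*

*Proof.* Fix $\ell$. Put $W=\sum_j2^{-j}\tilde P_j$ and $\lambda=\sum_j2^{-j}\pi_{j\ell}/\pi_{\ell\ell}$. By Lemma B.1,
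$$W=\lambda\tilde P_\ell+\sum_{k\ne\ell}\beta_kP_k,\qquad\beta_k=\sum_j2^{-j}\Big(\pi_{jk}-\frac{\pi_{j\ell}\pi_{\ell k}}{\pi_{\ell\ell}}\Big)>0.$$
The population version of the criterion is therefore
$$\Psi_\ell(A)=\lambda+\frac{\sum_{k\ne\ell}\beta_kP_k(A)}{\tilde P_\ell(A)}+\big(c-\tilde P_\ell(A)\big)_+. \tag{S.3}$$

By mutual singularity, some set $A^*$ has $P_\ell(A^*)=1$ and $P_k(A^*)=0$ for all $k\ne\ell$. Then $\tilde P_\ell(A^*)=\pi_{\ell\ell}\ge c$, so $\Psi_\ell(A^*)=\lambda$. Choose $A_n\in\mathcal A_n$ with $W(A_n\triangle A^*)\to0$. As $\tilde P_\ell\le2^\ell W$, we have $\Psi_\ell(A_n)\to\lambda$, and $A_n$ is feasible with probability tending to one.

By (2),
$$\mathbb E\max_{A\in\mathcal A_n}|\hat W(A)-W(A)|\le n^{-1/4}+2^{-M_n}.$$
The bound (2) also applies to $\hat Q_\ell$, and feasible sets have $\hat Q_\ell(A)\ge c/2$. Hence $\hat\Psi_\ell-\Psi_\ell\to0$ in probability, uniformly over feasible sets. It follows that $\Psi_\ell(\hat A_\ell)\to\lambda$ in probability, and (S.3) gives
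$$P_k(\hat A_\ell)=o_P(1)\ \text{ for each }k\ne\ell,\qquad\tilde P_\ell(\hat A_\ell)\ge c-o_P(1). \tag{S.4}$$

By dominated convergence, $\mathbb E\sum_{k\ne\ell}\pi_{\ell k}P_k(\hat A_\ell)\to0$. Thus $P_\ell(\hat A_\ell)\ge c-o_P(1)$. Finally, (S.4) holds for every class, so
$$P_\ell(\hat f_n=\ell)\ge P_\ell(\hat A_\ell)-\sum_{k<\ell}P_\ell(\hat A_k)\ge c-o_P(1).\qquad∎$$

Now suppose that (1) holds. Finiteness of the integral forces $\phi(0+)=0$. Replacing $\phi$ by its right limits on $[0,1)$ can only increase it and leaves (1) unchanged, so assume that $\phi$ is right-continuous.

Define $\sigma(dc)=c^{-1}d\phi(c)$ on $(0,1]$. Since $c^{-1}=1+\int_c^1v^{-2}dv$, the total mass of $\sigma$ is the left side of (1). Put any missing mass at 1, and draw $c$ from the resulting distribution, independently of the data. By Lemma B.2 and Fatou's lemma,
$$\liminf_n\mathbb E\,P_\ell(\hat f_n=\ell)\ge\int_{(0,v^*]}c\,\sigma(dc)\ge\phi(v^*).\qquad∎$$

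### B.2 Proof of Theorem 2: necessity

Fix $0<v_1<\dots<v_h\le1$, with weights $p_1,\dots,p_h$ as in (3), and fix $\epsilon>0$.

*The intervals.* We build a list of half-open intervals. Each listed interval $I_t$ has a current *own part* $O_t$, which is a subinterval of $I_t$. The own parts always partition $[0,1)$. Initially the list consists of $I_1=O_1=[0,1)$.

To *trim* $I_t$ to level $v$, cut a piece of length $|O_t|-v|I_t|$ from the right end of $O_t$, provided this length is positive. Append that piece to the list as a new interval, which is initially its own part. A *sweep* at level $v$ trims, one at a time, all intervals present at its start.

Write $\Lambda=\sum_t|I_t|$, and suppose that all ratios $|O_t|/|I_t|$ are at least $v$. Then $\Lambda\le1/v$. A sweep at level $v$ keeps all ratios at least $v$ throughout, and it increases $\Lambda$ by
$$\sum_t\big(|O_t|-v|I_t|\big)=1-v\Lambda.$$
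Each sweep thus multiplies $1/v-\Lambda$ by $1-v$.

For $s=h,h-1,\dots,1$ in turn, perform sweeps at level $v_s$ until $\Lambda\ge1/v_s-\epsilon$. This produces a finite list $I_1,\dots,I_k$. Let $u_j$ be the level at which $I_j$ was created, with $u_1=v_h$. For $s<h$, the phase at level $v_s$ begins with $\Lambda\le1/v_{s+1}$. Hence, for every $s$,
$$\sum_{j:\,u_j=v_s}|I_j|\ge p_s-\epsilon. \tag{S.5}$$

*The classification problems.* Take $I_0=[0,1]$; the rule does not use $F_0$. Consider a ladder of height $j\ge1$, and let $O_1,\dots,O_j$ be the own parts just after $I_j$ was created. Set $\tilde P_i=F_i$ for all $i\ge1$. Set $P_{i_t}=U(O_t\times Y)$ for $1\le t\le j$, and $P_i=F_i$ for all other $i$. These classes are uniform on disjoint sets.

Each $I_t$ is the disjoint union of $O_t$ and the intervals cut from it so far. Therefore
$$\tilde P_{i_t}=\frac{|O_t|}{|I_t|}P_{i_t}+\sum_{t'\le j:\ I_{t'}\text{ cut from }I_t}\frac{|I_{t'}|}{|I_t|}\tilde P_{i_{t'}}.$$
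Every $t'$ in this sum exceeds $t$. These relations thus define an upper triangular matrix $\Pi$ satisfying (6), which differs from the identity in finitely many entries.

Its diagonal entries are $\pi_{i_ti_t}=|O_t|/|I_t|\ge u_j$ at the positions, and 1 elsewhere. So the purity is at least $u_j$. Since $O_j=I_j$, class $i_j$ is uncontaminated.

*The inequality.* At height $j\ge1$, let the gain be the accuracy on class $i_j$:
$$g_{\mathbf i,Y}(f)=U(I_j\times Y)(f=i_j).$$
It has the continuity in $Y$ required by Lemma 1. With $w_0=0$ and $w_j=|I_j|$,
$$\sum_{j=1}^k|I_j|\,g_{\mathbf i|j,Y}(f)\le\sum_{j=1}^kU([0,1]\times Y)(f=i_j)\le1,$$
which is (5). A rule achieving $\phi$ satisfies the hypothesis of Lemma 1 with $b_j=\phi(u_j)$. That lemma and (S.5) give
$$1\ge\sum_{j=1}^k|I_j|\phi(u_j)\ge\sum_{s=1}^h(p_s-\epsilon)\phi(v_s).$$
Let $\epsilon\to0$ and take the supremum over $v_1,\dots,v_h$ and $h$. We obtain $K_\infty(\phi)\le1$, which is (1). ∎

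### B.3 Proof of Corollary 2

Point (a): Accuracy $a$ on all problems with noise level at most $\rho$ corresponds to the profile $a\mathbf 1\{v\ge1-\rho\}$. The left side of (1) is $a/(1-\rho)$, so the largest achievable $a$ is $1-\rho$.

Point (b): The profile is $(v-r)_+$, for which the left side of (1) is $\log(1/r)$.

Point (c): We may assume $\rho<1$. If the rule's worst-case asymptotic error at noise level at most $\rho$ is $1-a$, then it achieves the profile
$$\mathbf 1\{v=1\}+a\mathbf 1\{1-\rho\le v<1\}.$$
The left side of (1) is $1+a\rho/(1-\rho)$, which forces $a=0$. ∎
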